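# The Efficiency Bound for Objective Covariate Adjustment in Randomized Clinical Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjustment in randomized clinical trials (RCTs) is meant to be both effective and objective. We determine how far these aims are compatible when the working model is chosen after looking at trial data. We call a procedure objective if its confidence interval for the average treatment effect (ATE) is valid whatever the analyst does with what she is shown. Suppose that, in a trial of $N$ patients, she must find the prognostic model among $e^{\kappa N}$ independent candidates. We derive the smallest variance $V(\kappa)$ of any objective procedure, allowing every way of masking the data and every interactive exchange of polynomial length. The bound is an optimization over the disclosure of a single record. It rises from the semiparametric efficiency bound to the unadjusted variance over a range of $\kappa$ in which a trusted analyst loses nothing. It is attained by weighting estimators that are exactly unbiased for every analyst. Sample splitting is strictly suboptimal unless an explicit proportionality holds. Three conventional safeguards, namely treatment-blind review, outcome-blind review and separate modelling of the two arms, permit no objective gain over the unadjusted estimator.

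## 1 Introduction

Adjusting for baseline covariates can shorten the confidence interval for the ATE in an RCT. The gain depends on a good working model, and the trial data are often the best guide to one. An analyst who sees those data, however, can also search for the model that gives the answer she wants.

Several safeguards have been proposed. Tsiatis et al. [2] model the two arms separately. Shen et al. [3] and Williamson et al. [4] construct weights without the outcomes. Regulatory guidance allows a review of the data with treatment labels hidden [5]. Tan et al. [1] propose an empirical likelihood weighted (ELW) estimator that accepts several working models and is efficient when the list contains correct ones. They argue that it is objective because the modelling is separated from the estimation of the ATE. Their theorems concern models fixed in advance, and leave open how much precision an objective procedure can gain when the models are not.

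Parts of this question have been studied. Fisher [6] shows that hiding outcomes does not remove the bias from snooping. Lu and Ding [7] show that rerandomization reduces the effect of covariate selection. Spiess [8] studies researchers whose interests differ from society's, and represents unbiased estimators as sample-splitting procedures. Data-driven adjustment is valid when the algorithm is prespecified [9, 10], and gradual unmasking gives interactive tests of no treatment effect [11]. Data carving and data fission improve on splitting by using a known selection rule or a distributional model [12–14]. Work on adaptive data analysis bounds the bias by the information released [15, 16]. To our knowledge, no earlier result identifies the best attainable precision over all ways of showing the data to an untrusted analyst.

In this article we find that precision, with its exact constant (Theorem 2). The lower bound covers all estimators and all interactive protocols in which the analyst's messages have polynomial length. The upper bound needs only one round, in which each record is replaced by a random label. The result shows that the semiparametric bound is out of reach once the search is large enough, and it identifies disclosures that are better than sample splitting.

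We borrow several tools. Our estimator has the augmented weighting form used in two-phase sampling [17], and the disclosure in our example resembles a case–cohort design [18]. The proofs use random coding [20], a covering argument in the spirit of Wyner [21], and a noisy stopping rule suggested by the sparse vector technique [22].

Section 2 presents the estimator and the bound. Section 3 discusses the choice of disclosure, Section 4 works out binary outcomes, and Section 5 concludes. Proofs are in the supplementary material.

## 2 Proposed Methodology

Section 2.1 defines objectivity and Section 2.2 constructs an objective estimator. Section 2.3 shows that it is optimal, and Section 2.4 treats the conventional safeguards.

### 2.1 Objective protocols

Let $(X_i,Y_i(0),Y_i(1))$, $i=1,\dots,N$, be i.i.d., with outcomes in a fixed compact set $\mathcal Y\subset\mathbb R$. We call their law the *population*. Treatments $W_i$ are independent Bernoulli$(\delta)$ variables, $0<\delta<1$, independent of the patients. The *record* of patient $i$ is $D_i=(W_i,Y_i)$, where $Y_i=Y_i(W_i)$. Bold letters denote vectors over patients. Put
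$$s=\frac{W-\delta}{\delta(1-\delta)},\qquad \omega^2=E(s^2)=\frac1{\delta(1-\delta)} .$$
Then $s^2\ge1$, and the ATE is $\theta=E(sY)$.

A *custodian* holds $\mathbf D$ and an *analyst* holds $\mathbf X$. The variable $X$ takes values in an arbitrary standard Borel space. It stands for all the analyst knows about a patient at baseline, including the value of every model she might propose. The custodian learns about $\mathbf X$ only from her messages, just as the ELW estimator uses covariates only through the submitted models.

The two communicate for $r$ rounds, where $r$ is at most polynomial in $N$. In each round the analyst sends one bit and the custodian replies with a finite string, possibly empty. The custodian then reports a confidence set $C_N$. Both may randomize. A *protocol* is a sequence of rules for the custodian, one for each $N$. This format includes prespecified shortlists, noisy or synthetic data, repeated cross-validation and sequential unblinding.

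Fix $\alpha\in(0,1)$ and let $c_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Definition 1.** A protocol is *objective* if $\liminf_N\inf\Pr(\theta\in C_N)\ge1-\alpha$, where the infimum is over all populations and all rules for the analyst.

We measure efficiency at a *planning law* $P$ of $(G,D)$, with ATE $\theta_0$. Here $G$ is the value of the correct working model, such as a prognostic score, and is independent of $W$. The unadjusted variance and the semiparametric bound [1, 2] are
$$V_{\rm un}=\min_{a\in\mathbb R}\operatorname{var}\{s(Y-a)\},\qquad V_{\rm eff}=\min_F\operatorname{var}[s\{Y-F(G)\}].$$

**Assumption 1.** The supports $\mathcal G$ of $G$ and $\mathcal D$ of $D$ are compact metric spaces. The density $k(g,d)$ of $P$ with respect to $P_G\otimes P_D$ is continuous and positive on $\mathcal G\times\mathcal D$. Also $0<V_{\rm eff}<V_{\rm un}$.

We assume this throughout, and choose $\underline k>0$ with $\underline k\le k\le1/\underline k$. Let $\kappa^*=E\log k(G,D)>0$ be the mutual information between $G$ and $D$.

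In the *search problem with $M$ candidates*, $X_i=(G_i^1,\dots,G_i^M)$ has i.i.d. entries with law $P_G$. An index $m$ is drawn uniformly and is unknown to both parties. Outcomes depend on $X_i$ only through $G_i=G_i^m$, and $(G_i,D_i)\sim P$. Thus exactly one of the analyst's working models is correct.

**Definition 2.** A variance $\sigma^2$ is *attainable at $\kappa>0$* if there are an objective protocol and a rule for the analyst such that, in the search problem with $M=\lceil e^{\kappa N}\rceil$,
$$\Pr\{|C_N|\le 2c_\alpha\sigma N^{-1/2}\}\to1,\tag{1}$$
where $|C_N|$ is Lebesgue measure.

The list is too long to be prespecified, so the analyst has to learn from the data. If $\kappa<\kappa^*$, a trusted analyst who sees all the data can identify $m$ by its likelihood and reach $V_{\rm eff}$. Any loss in this range is therefore due to objectivity alone.

### 2.2 Weighting after randomized disclosure

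The custodian independently replaces each record by a label $Z_i$ from a finite set, drawn with probability $Q(z\mid D_i)$. We write $Q_z=Q(z\mid D)$. A label is *active* if $\inf_dQ(z\mid d)>0$. A *design* $(Q,f)$ consists of $Q$ and bounded functions $f_z$ on $\mathcal G$, with $f_z=0$ for inactive labels. Define
$$\bar f_z(d)=E\{f_z(G)\mid D=d\},\qquad F=\sum_zf_z,\qquad \bar F=\sum_z\bar f_z .$$
Functions of $d$ are extended outside $\mathcal D$ by their value at a nearest point, and $0/0=0$.

The analyst sees $\mathbf Z$ and returns numbers $H_1,\dots,H_N$. She is asked for $H_i=f_{Z_i}(G_i)$, but may return anything. The custodian truncates $|H_i|$ at $\max_z\|f_z\|_\infty$, and sets $H_i=0$ when $Z_i$ is inactive. The estimator is
$$\hat\theta=\frac1N\sum_{i=1}^N\psi_i,\qquad \psi_i=s_i\left\{Y_i-\bar F(D_i)-\frac{H_i-\bar f_{Z_i}(D_i)}{Q(Z_i\mid D_i)}\right\}.\tag{2}$$
The calibration constraints of [1] rest on $E(sH)=0$, which can fail once $H$ depends on disclosed data. Dividing by $Q$ repairs this, because $E\{sH/Q(Z\mid D)\}=0$ for every such $H$.

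Under $P$, with $H_i=f_{Z_i}(G_i)$, the variance of $\psi_i$ is
$$V(Q,f)=\operatorname{var}\{s(Y-\bar F)\}+\sum_zE\left[\frac{s^2\operatorname{var}\{f_z(G)\mid D\}}{Q_z}\right].\tag{3}$$

Unbiasedness does not by itself give coverage. The analyst can also choose the variance after seeing the labels, as in sample size re-estimation [19]. We therefore fix $\sigma^2>0$ in advance. Let $\hat V$ be the sample variance of the $\psi_i$, and let the custodian draw $\xi\sim N(0,1)$. Report
$$C_N=\hat\theta+\xi\sqrt{(\sigma^2-\hat V)/N}\ \pm\ c_\alpha\sigma/\sqrt N\quad\text{if }\hat V\le\sigma^2,\tag{4}$$
and $C_N=\hat\theta\pm N^{-1/2}\log N$ otherwise.

**Theorem 1.** *For every design, population, analyst and $N$, the conditional mean of $\hat\theta$ given the covariates and potential outcomes is $N^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$. The protocol (4) is objective.*

Validity does not require the planning law to be correct. That law affects only the length of the interval.

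### 2.3 The objective efficiency bound

Let $I(Q)$ be the mutual information between $G$ and $Z$ under $P$. Define
$$V(\kappa)=\inf\{V(Q,f):\ I(Q)\ge\kappa\}\quad(0\le\kappa<\kappa^*),\qquad V(\kappa)=V_{\rm un}\quad(\kappa\ge\kappa^*).\tag{5}$$
Our main result is the following.

**Theorem 2.** *For every $\kappa>0$, the infimum of the variances attainable at $\kappa$ is $V(\kappa)$. Every $\sigma^2>V(\kappa)$ is attained by a protocol of the form (2) and (4).*

Interaction, joint masking of several records and other estimators therefore cannot improve on (5). The theorem does not require the analyst to identify the correct model, or to submit a model at all.

The lower bound has three steps. First, until about $\kappa N$ nats about $\mathbf G$ have been disclosed, the analyst's messages reveal almost nothing about the correct model. Second, a dishonest analyst can use that much information to fabricate a score that disguises a shift in the ATE of order $N^{-1/2}$. Third, the Fisher information left for detecting this shift is at most $1/V(\kappa)$.

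The next theorem describes the bound.

**Theorem 3.** *The function $1/V$ is continuous, nonincreasing and concave on $[0,\kappa^*]$, with $V(0)=V_{\rm eff}$. There are $c_1,c_2>0$, depending only on $P$, such that on this interval*
$$V(\kappa)\ge V_{\rm eff}+c_1\kappa,\qquad V_{\rm un}-c_2(\kappa^*-\kappa)\le V(\kappa)\le V_{\rm un}.$$

In particular, no objective protocol is semiparametric efficient at any $\kappa>0$.

The same function gives an exact bound at every sample size. Suppose the custodian makes one release $R$, which is any randomized function of $\mathbf D$. The analyst returns an element of $\mathcal G^N$, and the custodian computes an estimator $T$.

**Theorem 4.** *Let $N\ge1$ and $0<\kappa<\kappa^*$. Suppose $T$ is unbiased for $\theta$ for all populations and analysts, and $I(\mathbf G;R)\ge N\kappa$ under the planning law. When the analyst returns $\mathbf G$, we have $N\operatorname{var}(T)\ge V(\kappa)$. The infimum over all such $(R,T)$ equals $V(\kappa)$.*

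This applies to lists of any length, with arbitrary dependence among the candidates. By Fano's inequality [20], identifying the correct one of $M$ candidates with error probability $e$ requires $I(\mathbf G;R)\ge(1-e)\log M-\log2$.

### 2.4 Conventional safeguards

The conventional safeguards disclose part of each record without noise. This alone removes the whole gain, even when the honest analyst already knows the correct model.

**Theorem 5.** *Let $\zeta(D)$ be a function of the record that is not almost surely constant under $P$. Suppose that, before sending anything, the analyst is shown data from which she can compute $\zeta(D_1),\dots,\zeta(D_N)$. If the protocol is objective and (1) holds in the search problem with $M=1$, then $\sigma^2\ge V_{\rm un}$. No limit on the length of messages is needed.*

*The same conclusion holds for two teams, each of which sees only the covariates and outcomes of one arm and returns a function of $X$ to be evaluated on all patients.*

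Treatment-blind review has $\zeta=Y$, and outcome-blind review has $\zeta=W$. The last statement covers separate modelling of the arms [1, 2]. The results of those papers for prespecified models are unaffected. So are randomization tests of the sharp null hypothesis after a treatment-blind review.

## 3 Optimization Details

Section 3.1 finds the best adjustment for a given disclosure. Section 3.2 compares the best disclosure with sample splitting.

### 3.1 The optimal adjustment functions

For fixed $Q$, (3) is quadratic in $f$. Suppose all labels are active, and put
$$\varphi_z=s\left\{Y-\bar F(D)-\frac{f_z(G)-\bar f_z(D)}{Q_z}\right\}-\theta_0 .$$
Lemma 1 shows that a bounded minimizer exists and solves
$$E(s\varphi_z\mid G)=0\quad\text{for every }z.\tag{6}$$
This is a finite linear system when $\mathcal G$ is finite. With one label, it gives the usual optimal augmentation. By Theorem 3, the remaining choice of $Q$ can be made by maximizing $1/V(Q,f)+\lambda I(Q)$ for a multiplier $\lambda\ge0$.

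### 3.2 Comparison with sample splitting

Sample splitting discloses each record with probability $\kappa/\kappa^*$, and adjusts only the undisclosed patients. With the best $f$, formula (3) gives
$$V_{\rm split}(\kappa)=\min_f\left[\operatorname{var}\{s(Y-\bar f)\}+\frac{E\{s^2\operatorname{var}(f\mid D)\}}{1-\kappa/\kappa^*}\right].$$
For a minimizer $f$, define the value and the cost of disclosing a record by
$$K(D)=E\{\log k(G,D)\mid D\},\qquad L(D)=s^2\operatorname{var}\{f(G)\mid D\}.$$

**Theorem 6.** *For $0<\kappa<\kappa^*$, $V(\kappa)\le V_{\rm split}(\kappa)$. The inequality is strict unless $K(D)$ and $L(D)$ are linearly dependent.*

The improvement comes from disclosing more often the records whose value is high relative to their cost.

## 4 Binary Outcomes and a Numerical Example

Let $\delta=1/2$, let $G$ and $Y$ be binary with correlation $\rho$, and let $W$ be independent of $(G,Y)$ under the planning law. Put
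$$\nu(y)=\frac{\operatorname{var}(G\mid Y=y)}{E\operatorname{var}(G\mid Y)},\qquad \eta_\nu=\sum_{z\ \rm active}\big[E\{\nu(Y)/Q_z\}\big]^{-1},$$
and suppose some label is active. Standardize $G$ and $Y$, and write $f_z=a_zG+b_z$ and $a=\sum_za_z$. Minimizing (3) for fixed $a$ gives $4\{(1-a\rho)^2+a^2(1-\rho^2)/\eta_\nu\}$. Minimizing over $a$ then gives
$$\frac1{\min_fV(Q,f)}=\frac{1-\eta_\nu}{V_{\rm un}}+\frac{\eta_\nu}{V_{\rm eff}}.\tag{7}$$
So $\eta_\nu$ is the share of the precision gain that is retained. Splitting retains $1-\kappa/\kappa^*$.

**Example 1.** Let $G$ and $Y$ both be uniform on $\{-1,1\}$, and put $t=E(Y\mid Z)$. Then $\nu=1$, and Jensen's inequality gives $\eta_\nu\le1-Et^2$. Also $I(Q)=Eh(\rho t)$, where $h(x)=\sum_{j\ge1}x^{2j}/\{2j(2j-1)\}$. Hence $I(Q)\le h(\rho)Et^2=\kappa^*Et^2$. It follows that splitting is optimal, and $1/V(\kappa)$ is linear on $[0,\kappa^*]$.

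**Example 2.** Let $G$ divide the patients into two equal groups with event rates $0.05$ and $0.35$. Then $V_{\rm un}=0.64$, $V_{\rm eff}=0.55$ and $\kappa^*=0.0774$. Consider a treatment-blind review in which each event is shown with probability $q$ and is otherwise displayed as a non-event. Then $\eta_\nu=\{1+(28/275)q/(1-q)\}^{-1}$. Table 1 is computed from these formulas.

**Table 1.** Share of the precision gain retained at equal information.

| $q$ | Information disclosed, $I(Q)/\kappa^*$ | Partial disclosure of events | Sample splitting |
|---|---|---|---|
| 1/3 | 0.29 | 0.95 | 0.71 |
| 2/3 | 0.62 | 0.83 | 0.38 |
| 0.9 | 0.88 | 0.52 | 0.12 |
| 1 | 1 | 0 | 0 |

The last row is the ordinary blind review. Hiding a random third of the events restores 83% of the gain, more than twice what splitting retains.

## 5 Conclusion

We have derived the efficiency bound for covariate adjustment by an untrusted analyst, and a weighting procedure that attains it. Disclosure of part of each record without noise permits no objective gain. Randomized disclosure does, and it should generally depend on the outcome.

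The results have limits. Theorem 2 uses independent candidates, which separates the cost of objectivity from the cost of estimating a model. Attaining the bound requires the planning law. The lower bounds assume a bounded, positive density $k$ and an analyst with unlimited computing power. They do not cover cryptographic commitments, or isolated teams working on different random folds. Correlated candidates and missing outcomes remain to be studied.

## Supplementary Material

Except in S.1, expectations are under $P$ unless stated otherwise. Constants $C$ do not depend on $N$. Given $D=d$, the density of $G$ with respect to $P_G$ is $k(\cdot,d)$. Hence
$$\operatorname{var}\{f(G)\mid D\}\ge\underline k\operatorname{var}f(G).\tag{S1}$$

### S.1 Proof of Theorem 1

Let $\mathcal F$ be generated by the covariates, the potential outcomes, $\mathbf Z$ and $\mathbf H$. Given $\mathcal F$, the $W_i$ are independent, with
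$$\Pr(W_i=w\mid\mathcal F)\propto\Pr(W=w)\,Q\{Z_i\mid w,Y_i(w)\}.$$
Since $E(s)=0$, this gives $E\{s_iH_i/Q(Z_i\mid D_i)\mid\mathcal F\}=0$. So $\mu_i=E(\psi_i\mid\mathcal F)$ is a function of $(Y_i(0),Y_i(1),Z_i)$ alone. Also $E\{\bar f_Z(D)/Q(Z\mid D)\mid D\}=\bar F(D)$. Therefore the conditional mean of $\psi_i$ given the covariates and potential outcomes is $Y_i(1)-Y_i(0)$.

For coverage, take any sequence of populations and analysts. The $\psi_i$ are uniformly bounded. The $\mu_i$ are i.i.d. with mean $\theta$ and some variance $a_N^2$, and we may assume $a_N\to a$. Put $v_N=N^{-1}\sum_i\operatorname{var}(\psi_i\mid\mathcal F)$. Chebyshev's inequality gives
$$\operatorname{var}(\hat\theta)\le C/N,\qquad \hat V=a_N^2+v_N+O_p(N^{-1/2}).$$
So the probability that $\hat V>\sigma^2$ and the interval misses $\theta$ tends to zero.

Up to probability $o(1)$, the event $\{\hat V\le\sigma^2\}$ lies in $\mathcal E=\{a_N^2+v_N\le\sigma^2+N^{-1/4}\}\in\mathcal F$. If $a>\sigma$, then $\mathcal E$ is eventually empty and we are done. Otherwise define
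$$B_N=\begin{cases}N^{-1/2}\sum_i(\psi_i-\mu_i)+\xi(\sigma^2-a_N^2-v_N)_+^{1/2}&\text{on }\mathcal E,\\ \xi(\sigma^2-a_N^2)_+^{1/2}&\text{off }\mathcal E.\end{cases}$$
The summands are bounded and conditionally independent, so $E(e^{itB_N}\mid\mathcal F)\to e^{-t^2(\sigma^2-a^2)/2}$ uniformly. Thus $N^{-1/2}\sum_i(\mu_i-\theta)+B_N$ converges in law to $N(0,\sigma^2)$. On $\{\hat V\le\sigma^2\}$, this variable differs by $o_p(1)$ from $\sqrt N$ times the error of the centre of (4). The probability of a miss is therefore at most $\alpha+o(1)$. ∎

### S.2 Proof of Theorem 3

*Upper bound.* Partition $\mathcal D$ into small cells. By uniform continuity of $k$, disclosing the cell gives $I(Q)$ arbitrarily close to $\kappa^*$. Add a label that is used with small constant probability and carries the optimal constant as its $f_z$. Then $V(Q,f)=V_{\rm un}$, so $V(\kappa)\le V_{\rm un}$.

*Concavity.* Take designs $(Q,f)$ and $(Q',f')$ with disjoint labels, and use them with probabilities $p$ and $1-p$. The information is $pI(Q)+(1-p)I(Q')$. With the functions $af$ and $(1-a)f'$, the Cauchy–Schwarz inequality bounds (3) by
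$$a^2V(Q,f)/p+(1-a)^2V(Q',f')/(1-p).$$
The minimum over $a$ is $\{p/V(Q,f)+(1-p)/V(Q',f')\}^{-1}$. So $1/V$ is concave on $[0,\kappa^*)$. It is also nonincreasing, and hence continuous there.

*First lower bound.* Expanding the conditional variances in (3) gives
$$V(Q,f)=\operatorname{var}\{s(Y-F)\}+\sum_zE\{s^2\operatorname{var}(f_z-Q_zF\mid D)/Q_z\}.\tag{S2}$$
Thus $V(Q,f)\ge V_{\rm eff}$, with equality for a single label and the optimal function $F^*$. The first term is at least $V_{\rm eff}+\omega^2\operatorname{var}(F-F^*)$. Moreover $\operatorname{var}F^*>0$, because $V_{\rm eff}<V_{\rm un}$.

Suppose $\operatorname{var}F>0$, and let $a_z$ be the regression coefficient of $f_z$ on $F$. By (S1) and the Cauchy–Schwarz inequality, the sum in (S2) is at least
$$\underline k\operatorname{var}(F)\sum_zE\frac{(a_z-Q_z)^2}{Q_z}\ \ge\ \frac{\underline k\operatorname{var}(F)}4\sum_z\frac{(E|Q_z-EQ_z|)^2}{EQ_z}.$$
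Let $p_z$ be the density of $G$ given $Z=z$. Since $Ek(g,D)=1$, we have $|p_z-1|\le E|Q_z-EQ_z|/(\underline k\,EQ_z)$. Bounding relative entropy by the chi-squared divergence shows that the last sum is at least $\underline k^2I(Q)$. Therefore, also when $\operatorname{var}F=0$,
$$V(Q,f)\ge V_{\rm eff}+\omega^2\operatorname{var}(F-F^*)+\underline k^3I(Q)\operatorname{var}(F)/4 .$$
Since $\operatorname{sd}(F^*)\le\operatorname{sd}(F-F^*)+\operatorname{sd}(F)$ and $I(Q)\le\kappa^*$, this is at least $V_{\rm eff}+c_1I(Q)$.

*Second lower bound.* Put $\eta=\sum_z\{E(1/Q_z)\}^{-1}$, summed over active labels, and $A=\operatorname{var}\{s(Y-\bar F)\}$. If $\eta>0$, then (S1) and the Cauchy–Schwarz inequality give $V(Q,f)\ge A+\underline k\operatorname{var}(F)/\eta$. The triangle inequality gives $V_{\rm un}^{1/2}\le A^{1/2}+\omega\operatorname{sd}(F)$. Combining these,
$$V_{\rm un}\le V(Q,f)\,(1+\omega^2\eta/\underline k).\tag{S3}$$
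This also holds if $\eta=0$, since then $F=0$.

Let $\Delta_z(d)=\int|k(g,d)-p_z(g)|\,dP_G(g)$. Then
$$E\Delta_z(D)\ge\Delta_*:=\tfrac12E\int|k(g,D)-1|\,dP_G(g)>0,$$
so $\Delta_*^2\le E(Q_z\Delta_z^2)\,E(1/Q_z)$. Summing over $z$ and using Pinsker's inequality gives $\eta\Delta_*^2\le2\{\kappa^*-I(Q)\}$. With (S3), this proves the second lower bound and continuity at $\kappa^*$. ∎

### S.3 Four lemmas

Call a finite family of bounded functions $S_z(g,d)$ a *score family* if there is a function $\ell$ such that, for every $z$,
$$E(S_z\mid D)=\ell(D),\qquad E\ell=0,\qquad E(sY\ell)=1,\qquad E(sS_z\mid G)=0 .$$
The score families on a given set of labels form a convex set.

**Lemma 1.** *If all labels are active, $V(Q,\cdot)$ has a bounded minimizer $f$, which satisfies (6). Moreover $S_z=\varphi_z/V(Q,f)$ is a score family, and $\sum_zE(Q_zS_z^2)=1/V(Q,f)$.*

*Proof.* Additive constants in the $f_z$ affect (3) only through their sum, so we may centre all but one of the $f_z$. By (S1), (3) is then a continuous, convex and coercive function on a closed subspace of a product of copies of $L^2(P_G)$. It therefore has a minimizer. Its derivative in the direction $h$ in coordinate $z$ is $-2E\{s\varphi_zh(G)\}$, which gives (6). That equation reads
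$$f_z(G)\,E(s^2/Q_z\mid G)=E\{s^2(Y-\bar F+\bar f_z/Q_z)\mid G\}.$$
The $\bar f_z$ are bounded because $k$ is, so $f_z$ is bounded.

The variable $A=E(\varphi_z\mid D)=s(Y-\bar F)-\theta_0$ has mean zero and does not depend on $z$. By (6), $E(sf_zA)=E\{s^2\operatorname{var}(f_z\mid D)/Q_z\}$. Hence
$$E(sYA)=EA^2+\sum_zE(sf_zA)=V(Q,f)=\sum_zE(Q_z\varphi_z^2).\qquad∎$$

Let $\mathcal K$ be the closed convex hull of $\{k(\cdot,d):d\in\mathcal D\}$ in $C(\mathcal G)$. It is compact, and consists of probability densities with values in $[\underline k,1/\underline k]$. For $\epsilon>0$, choose finitely many $q_z\in\mathcal K$ such that every $\pi\in\mathcal K$ satisfies $\|\log\pi-\log q_z\|_\infty\le\epsilon$ for some $z$. We call the first such $z$ the *label of $\pi$*.

The next lemma gives one score family that works against every disclosure.

**Lemma 2.** *Let $0<\kappa<\kappa^*$. There is $\lambda\ge0$ such that, for every $\epsilon>0$, some score family and some bounded function $b$ satisfy*
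$$E\{S_z^2+\lambda\log q_z(G)\mid D\}\le b(D)\ \text{ for all }z,\qquad Eb(D)\le1/V(\kappa)+\lambda\kappa+\epsilon.\tag{S4}$$
*Moreover $E\ell^2\le1/V(\kappa)+(1+\lambda)\epsilon$.*

*Proof.* By Theorem 3, $1/V$ has a supporting line at $\kappa$ with slope $-\lambda\le0$. So every design satisfies
$$1/V(Q,f)+\lambda I(Q)\le1/V(\kappa)+\lambda\kappa.\tag{S5}$$
For $Q$ on the labels of the net, put $\Psi(Q,S)=\sum_zE[Q_z\{S_z^2+\lambda\log q_z(G)\}]$.

Given $Q$, mix it with the uniform law on labels, with weight $\gamma$, to obtain $Q^\gamma\ge(1-\gamma)Q$. Let $f$ and $S$ be given by Lemma 1 for $Q^\gamma$. Nonnegativity of relative entropy gives $\sum_zE\{Q^\gamma_z\log q_z(G)\}\le I(Q^\gamma)$. Therefore
$$\Psi(Q,S)\le\frac1{(1-\gamma)V(Q^\gamma,f)}+\lambda I(Q^\gamma)+2\lambda\gamma\log(1/\underline k).$$
Using (S5) and $V(Q^\gamma,f)\ge V_{\rm eff}$, and letting $\gamma\to0$, we get $\inf_S\Psi(Q,S)\le1/V(\kappa)+\lambda\kappa$.

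The set of all $Q$ is convex and weak-* compact in a product of copies of $L^\infty(P_D)$. The function $\Psi$ is continuous and affine in $Q$, and convex in $S$. Under these conditions, Fan's minimax theorem [23] states that $\max_Q\inf_S\Psi=\inf_S\max_Q\Psi$. Choose $S$ within $\epsilon$ of this value, and let $b(D)=\max_zE\{S_z^2+\lambda\log q_z(G)\mid D\}$. Then $Eb=\max_Q\Psi(Q,S)$, which proves (S4).

Finally, take $z$ in (S4) to be the label of $k(\cdot,D)$. This gives $E\ell^2+\lambda(\kappa^*-\epsilon)\le Eb$, and the last claim follows. ∎

Now let $R$ be a randomized function of $\mathbf D$. In the *reference law*, the $(G_i,D_i)$ are i.i.d. from $P$, and $R$ is independent of $\mathbf G$ given $\mathbf D$. Let $z_i$ be labels that depend on $(R,G_1,\dots,G_{i-1})$, and write $S_i=S_{z_i}(G_i,D_i)$. Under the reference law,
$$E(S_i\mid\mathbf D,R,G_1,\dots,G_{i-1})=\ell(D_i).\tag{S6}$$
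It follows that $E\sum_iS_i=0$ and $E(\sum_iS_i)^2=\sum_iES_i^2$.

One choice of labels will be used repeatedly. Let $e^{\iota(\mathbf g)}$ be a mixture over $\mathbf d$ of the densities $\prod_ik(g_i,d_i)$, with a mixing law that may depend on $R$. Its conditional density for $g_i$ given $g_1,\dots,g_{i-1}$ lies in $\mathcal K$. Take $z_i$ to be the label of that density. Then $\iota(\mathbf G)\le\sum_i\log q_{z_i}(G_i)+N\epsilon$, and (S4) gives
$$\sum_iS_i^2+\lambda\,\iota(\mathbf G)\le\sum_ib(D_i)+\lambda\epsilon N+\mathcal M_N,\tag{S7}$$
where $\mathcal M_N$ is a sum of $N$ bounded martingale differences.

The next lemma constructs the dishonest analyst.

**Lemma 3.** *Fix a score family. For all small $|t|$ there is a population with ATE $\theta_0+t$ and the following property. For any $R$ and any labels as above, the analyst can generate $\mathbf G$ from $(\mathbf X,R)$ so that $(\mathbf D,R,\mathbf G)$ has density $\prod_i(1+tS_i)$ with respect to the reference law.*

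*Proof.* Let $p_w$ be the law of $Y$ given $W=w$, and write $k_w=k(g,w,y_w)$. Since $E(sS_z\mid G)=0$, the function $m_z(g)=E(S_z\mid G=g,W=w)$ does not depend on $w$. It has mean zero. Define
$$\Lambda_z(g,y_0,y_1)=k_0k_1+t\{k_0S_z(g,0,y_0)+k_1S_z(g,1,y_1)-m_z(g)\}.$$
For small $|t|$ this is a positive probability density with respect to $P_G\otimes p_0\otimes p_1$. Its two-variable marginals are
$$\int\Lambda_z\,dp_{1-w}=k_w\{1+tS_z(g,w,y_w)\},$$
$$\int\Lambda_z\,dP_G=\int k_0k_1\,dP_G+t\{\ell(0,y_0)+\ell(1,y_1)\}.$$
The second does not depend on $z$. Take it as the density of $(Y(0),Y(1))$. Let $X$ consist of this pair and an independent uniform variable, which supplies random numbers. Then $D$ has density $1+t\ell$, and the ATE is $\theta_0+t$.

The analyst draws $G_1,G_2,\dots$ in turn, taking $G_i$ from the conditional law of $g$ under $\Lambda_{z_i}$ given $(Y_i(0),Y_i(1))$. Given $D_i$, the unobserved outcome of patient $i$ is independent of the other records, of $R$ and of the earlier draws. Integrating it out, $G_i$ has conditional density $k(g,D_i)\{1+tS_{z_i}(g,D_i)\}/\{1+t\ell(D_i)\}$ given $(\mathbf D,R,G_1,\dots,G_{i-1})$. Multiplying these densities by that of $\mathbf D$ proves the claim. ∎

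*Remark.* The analyst needs much less than full knowledge of the potential outcomes. Fix a label $1$ and any $p>0$. Let $X$ contain a score drawn under $\Lambda_1$, and reveal the potential outcomes only with probability $p$. For the revealed patients she draws from $\Lambda_1+(\Lambda_{z_i}-\Lambda_1)/p$, which is positive for small $|t|$. For the others she keeps the score. The resulting law is the same. With maximal coupling and $t=O(N^{-1/2})$, she changes only $O_p(\sqrt N)$ of the scores.

**Lemma 4.** *Let uniformly bounded variables $S_i$ satisfy (S6). Let $P_u$ have density $L_u=\prod_i(1+uS_i/\sqrt N)$ with respect to the reference law $P_0$. Suppose that $J_N=N^{-1}\sum_iS_i^2\le J+o_p(1)$ under $P_0$, for a constant $J>0$. Let $C_N$ be a randomized function of $(\mathbf D,R,\mathbf G)$ that satisfies (1) under $P_0$, and suppose*
$$\liminf_NP_u(\theta_0+u/\sqrt N\in C_N)\ge1-\alpha\quad\text{for every }u\in\mathbb R.$$
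*Then $\sigma^2\ge1/J$.*

*Proof.* Put $t=u/\sqrt N$ and $T_N=N^{-1/2}\sum_iS_i$. Successive conditioning in (S6) gives
$$E_0L_u^2\le\{E(1+2t\ell+Ct^2)\}^N\le e^{Cu^2},\qquad E_0T_N^2\le C.$$
For fixed $u$, we have $L_u=\{1+o(1)\}\tilde L_u$ uniformly, where $\tilde L_u=\exp(uT_N-u^2J_N/2)$.

Fix $A,B,\gamma>0$. Let $\mathcal E$ be the event that $|T_N|\le B$, $J_N\le J+\gamma$ and $|C_N|\le2c_\alpha\sigma/\sqrt N$. By the Cauchy–Schwarz inequality,
$$\limsup_NP_u(\mathcal E^c)\le e_B(u):=\min(1,Ce^{Cu^2}/B).$$
Let $\pi$ be the $N(0,A^2)$ density. As a function of $u$, $\pi(u)\tilde L_u$ is proportional to a normal density with precision $J_N+A^{-2}$. So on $\mathcal E$, the set $C'=\sqrt N(C_N-\theta_0)$ carries at most the fraction
$$\beta=2\Phi\{c_\alpha\sigma(J+\gamma+A^{-2})^{1/2}\}-1$$
of its integral. By Fatou's lemma,
$$1-\alpha-\int e_B\,\pi\le\liminf_NE_0\Big[1_{\mathcal E}\int_{C'}\tilde L_u\pi(u)\,du\Big]\le\beta\limsup_N\int E_0(1_{\mathcal E}\tilde L_u)\pi(u)\,du\le\beta.$$
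The last step uses $1_{\mathcal E}\tilde L_u\le e^{B|u|}$ and $\limsup_NE_0(1_{\mathcal E}\tilde L_u)\le1$. Let $B\to\infty$, then $A\to\infty$ and $\gamma\to0$. ∎

### S.4 Proof of Theorem 2

**Attainability.** For $\kappa\ge\kappa^*$, use a single label and the optimal constant $f$. For $\kappa<\kappa^*$ and $\sigma^2>V(\kappa)$, continuity gives a design with $I(Q)>\kappa$ and $V(Q,f)<\sigma^2$. Choose $\kappa'\in(\kappa,I(Q))$. The analyst selects the first $j$ for which
$$\sum_i\log\frac{\Pr(Z_i\mid G_i^j)}{\Pr(Z_i)}>\kappa'N .$$
The correct candidate passes with probability tending to one. Each other candidate is independent of $\mathbf Z$, and passes with probability at most $e^{-\kappa'N}$ by Markov's inequality. So she finds $m$ with probability tending to one. She sends the numbers $f_{Z_i}(G_i^j)$ to accuracy $1/N$, using $O(N\log N)$ bits. Then $\hat V\to V(Q,f)<\sigma^2$ in probability, so (1) holds. Theorem 1 gives objectivity.

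**Lower bound.** Fix an objective protocol, and an analyst for whom (1) holds. We call her the honest analyst. Fix $0<\kappa_1<\kappa_2<\min(\kappa,\kappa^*)$. By continuity, it suffices to show $\sigma^2\ge V(\kappa_1)$.

*Step 1: two ways to run the protocol.* We describe each party by the conditional law of the next message, given that party's data and the transcript. A transcript $v$ then has probability $a_v(\mathbf D)b_v(\mathbf X)$. The two factors are the products of the custodian's and the analyst's conditional probabilities. Write $\mathbf G^j$ for the $j$th column of $\mathbf X$, and define
$$\beta_v(\mathbf g)=\frac1M\sum_{j=1}^ME\{b_v(\mathbf X)\mid\mathbf G^j=\mathbf g\},\qquad\beta_v=Eb_v(\mathbf X).$$
In the *true run*, $(\mathbf G,\mathbf D,v)$ has law $P^N\cdot a_v(\mathbf D)\beta_v(\mathbf G)$. The honest analyst can thus be replaced by an *informed rule* that knows only $\mathbf G$. Its probabilities for the next bit are ratios of successive values of $\beta_v(\mathbf G)$, and are arbitrary when the denominator is zero.

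In the *dummy run*, the honest analyst works from an independent copy of $\mathbf X$. The law is then $P^N\cdot a_v(\mathbf D)\beta_v$.

Let $v_j$ be the transcript after round $j$, with $v_0$ empty. Define
$$\iota_v(\mathbf g)=\log\frac{E\{a_v(\mathbf D)\prod_ik(g_i,D_i)\}}{Ea_v(\mathbf D)},\qquad \bar\iota_v(\mathbf D)=E\{\iota_v(\mathbf G)\mid\mathbf D\},$$
where $v$ is held fixed in the expectations. In the dummy run, $e^{\iota_v}$ is the density of $\mathbf G$ given $v$. It remains so given the analyst's next bit as well.

Changing one coordinate of $\mathbf g$ changes $\iota_v$ by at most $c=2\log(1/\underline k)$. For independent coordinates, McDiarmid's inequality [24] bounds the probability of a deviation $x$ from the mean by $2\exp\{-2x^2/(Nc^2)\}$. Since $r$ is polynomial, in the dummy run
$$\max_{j\le r}|\iota_{v_j}(\mathbf G)-\bar\iota_{v_j}(\mathbf D)|\le N^{2/3}\tag{S8}$$
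with probability tending to one.

*Step 2: a stopping time.* Let $U_1,\dots,U_r$ be independent uniform variables on $(0,1)$. Let $\tau$ be the first $j\ge1$ with
$$U_j\le\exp[\{\bar\iota_{v_j}(\mathbf D)-\kappa_1N\}/N^{3/4}],\tag{S9}$$
and put $\tau=\infty$ if there is none. Before $\tau$ we have $\bar\iota_{v_j}<\kappa_1N$. The probability of stopping while $\bar\iota_{v_j}<\kappa_1N-N^{4/5}$ is at most $r\exp(-N^{1/20})$. By (S8), with probability tending to one in the dummy run,
$$\iota_{v_j}(\mathbf G)\le\kappa_2N\ \text{ for all }j<\tau,\qquad \iota_{v_\tau}(\mathbf G)\ge\kappa_1N-2N^{4/5}\ \text{ if }\tau<\infty.\tag{S10}$$
Put $R=(\tau,v_{\tau\wedge r})$. In the dummy run, $R$ is a randomized function of $\mathbf D$, so $(\mathbf D,R,\mathbf G)$ has a reference law.

*Step 3: the two runs are close up to time $\tau$.* The likelihood ratio of the true to the dummy law of $(\mathbf D,R,\mathbf G)$ is $\beta_v(\mathbf G)/\beta_v$, at $v=v_{\tau\wedge r}$. By (S10), their total variation distance is at most
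$$o(1)+\sum_{j=1}^rE_{\rm dummy}\Big[\Big|\frac{\beta_{v_j}(\mathbf G)}{\beta_{v_j}}-1\Big|\,1\{\iota_{v_{j-1}}(\mathbf G)\le\kappa_2N\}\Big].\tag{S11}$$
In term $j$, condition on $v_{j-1}$ and the analyst's $j$th bit. These determine $b_v$ and $\beta_v$ for $v=v_j$. Put $B=e^{\kappa_2N}$ and
$$\chi(\mathbf g)=\operatorname{sign}\{\beta_v(\mathbf g)-\beta_v\}\,e^{\iota_{v_{j-1}}(\mathbf g)}\,1\{\iota_{v_{j-1}}(\mathbf g)\le\kappa_2N\}.$$
The conditional expectation equals
$$\int\Big\{\frac{\beta_v(\mathbf g)}{\beta_v}-1\Big\}\chi(\mathbf g)\,dP_G^N=E\Big\{\frac{b_v(\mathbf X)}{\beta_v}\,\Xi\Big\},\qquad\Xi=\frac1M\sum_{l=1}^M\{\chi(\mathbf G^l)-E\chi\}.$$
Under $P_G^N$ we have $|\chi|\le B$ and $E\chi^2\le B$. Take $x=(M/B)^{1/2}$. The columns of $\mathbf X$ are independent, and $e^y\le1+y+y^2$ for $|y|\le1$. So $Ee^{x\Xi}\le e$ for large $N$. Since $b_v/\beta_v$ is a probability density bounded by $1/\beta_v$, Jensen's inequality gives
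$$E\{(b_v/\beta_v)\,\Xi\}\le(B/M)^{1/2}\{1+\log(1/\beta_v)\}.$$
In the dummy run, $\beta_{v_j}$ is the product of the conditional probabilities of $j$ bits. Hence $E_{\rm dummy}\log(1/\beta_{v_j})\le j\log2$. So (S11) is at most $o(1)+r(r+1)e^{-(\kappa-\kappa_2)N/2}$, which tends to zero.

*Step 4: a family of experiments.* Apply Lemma 2 at $\kappa_1$. If $\tau<\infty$, use the labels in (S7) with $\iota=\iota_{v_\tau}$. If $\tau=\infty$, set $S_i=\ell(D_i)$. In both cases (S6) holds, so we may define $P_u$ as in Lemma 4.

Given $(\mathbf D,R,\mathbf G)$, complete the protocol with the custodian's rule and the informed rule, and obtain $C_N$. If $\tau=\infty$, the transcript is already complete and $\mathbf G$ is not used. By Step 3, $C_N$ satisfies (1) under $P_0$.

On $\{\tau<\infty\}$, (S4), (S7) and (S10) give
$$J_N\le1/V(\kappa_1)+(1+\lambda)\epsilon+o_p(1)\tag{S12}$$
under $P_0$. On $\{\tau=\infty\}$, the same bound follows from the last claim of Lemma 2.

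*Step 5: a real analyst can imitate $P_u$.* Use the population of Lemma 3 with $t=u/\sqrt N$. Suppose first that the analyst is told $\tau$. She plays the dummy run until $\tau$, generates $\mathbf G$ by Lemma 3, and then follows the informed rule. The law of $C_N$ is exactly its law under $P_u$. When $\tau=\infty$, this holds because integrating out $\mathbf G$ leaves the density $\prod_i\{1+t\ell(D_i)\}$.

She cannot compute $\tau$, since it depends on $\mathbf D$. Instead, she draws at the outset an auxiliary vector $\mathbf G^\circ$ by Lemma 3, with a fixed label and separate random numbers. She uses (S9) with $\iota_{v_j}(\mathbf G^\circ)$ in place of $\bar\iota_{v_j}(\mathbf D)$.

To compare the two stopping times, extend the dummy run to all $r$ rounds. Given $\mathbf D$ and that run, the $G_i^\circ$ are independent, each within $O(N^{-1/2})$ in total variation of $k(\cdot,D_i)$. The conditional mean of $\iota_v(\mathbf G^\circ)$ is therefore $\bar\iota_v(\mathbf D)+O(\sqrt N)$. By McDiarmid's inequality, (S8) holds for $\mathbf G^\circ$ with probability tending to one.

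On that event, condition on everything except the $U_j$. If $h_j$ is the threshold in (S9), both thresholds lie in $[e^{-\gamma}h_j,e^{\gamma}h_j]$, where $\gamma=N^{-1/12}$. At the first $j$ with $U_j\le e^\gamma h_j$, the conditional probability that $U_j\le e^{-\gamma}h_j$ is at least $e^{-2\gamma}$. If there is no such $j$, neither rule stops. So the two stopping times agree with probability tending to one.

When they agree, the two runs can be coupled to coincide. Objectivity therefore gives $\liminf_NP_u(\theta_0+u/\sqrt N\in C_N)\ge1-\alpha$ for every $u$. Lemma 4 and (S12) yield $1/\sigma^2\le1/V(\kappa_1)+(1+\lambda)\epsilon$. Let $\epsilon\to0$. ∎

### S.5 Proof of Theorem 4

We may assume $\operatorname{var}(T)<\infty$. Let $e^\iota$ be the density of $\mathbf G$ given $R$. It is a mixture of the required form, and $E\iota(\mathbf G)=I(\mathbf G;R)\ge N\kappa$. Taking expectations in (S7) gives
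$$\sum_iES_i^2\le N\{1/V(\kappa)+(1+\lambda)\epsilon\}.$$
By Lemma 3 and unbiasedness, $E\{T\prod_i(1+tS_i)\}=\theta_0+t$ for small $|t|$. Comparing coefficients of $t$ gives $E(T\sum_iS_i)=1$. The Cauchy–Schwarz inequality then gives $\operatorname{var}(T)\ge1/\sum_iES_i^2$. Let $\epsilon\to0$.

For attainment, take $R=\mathbf Z$, and let the custodian apply $f_{Z_i}$ to the returned values in (2). Then $I(\mathbf G;R)=NI(Q)$ and $N\operatorname{var}(\hat\theta)=V(Q,f)$. ∎

### S.6 Proof of Theorem 5

Composing $\zeta$ with an indicator, we may assume that it takes two values, each with positive probability. Put $Q^\gamma(z\mid d)=(1-\gamma)1\{\zeta(d)=z\}+\gamma/2$. Then $E(1/Q^\gamma_z)\ge2\Pr\{\zeta(D)\ne z\}/\gamma$, so $\eta=O(\gamma)$ in (S3). The score family of Lemma 1 for $Q^\gamma$ therefore satisfies
$$ES_{\zeta(D)}^2\le\frac1{(1-\gamma)V(Q^\gamma,f)}\le\frac{1+O(\gamma)}{V_{\rm un}} .$$
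Apply Lemma 3 with $R=(\zeta(D_i))_{i\le N}$ and $z_i=\zeta(D_i)$. The analyst generates $\mathbf G$, and then follows the honest rule with $\mathbf G$ in place of $\mathbf X$. The set $C_N$ is a fixed randomized function of $(\mathbf D,\mathbf G)$. At $t=0$ it has its law in the search problem with $M=1$. Also $J_N\to ES_{\zeta(D)}^2$ by the law of large numbers. Lemma 4 applies, and letting $\gamma\to0$ gives $\sigma^2\ge V_{\rm un}$.

For two teams take $\zeta=W$. Using the uniform variable contained in $X_i$, the construction has the form $G_i=\Gamma(X_i,W_i)$ for a fixed function $\Gamma$. The $X_i$ are almost surely distinct. Each team can therefore define a function of $x$ that equals $W_i$ at every $X_i$, by testing whether $x$ belongs to its own arm. So each team can define a function that equals $G_i$ at every $X_i$. It runs its honest rule on the $(G_i,Y_i)$ of its arm, and composes the result with that function. The same argument now applies. ∎

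### S.7 Proof of Theorem 6

A bounded minimizer $f$ exists by the argument of Lemma 1. Let $e(d)$ take values in a compact subinterval of $(0,1)$. With probability $e(D)$, disclose the cell of a fine partition that contains $D$, and give these labels $f_z=0$. Otherwise disclose a blank label, which carries $f$. The variance (3) is
$$\operatorname{var}\{s(Y-\bar f)\}+E[L(D)/\{1-e(D)\}].$$
As the partition is refined, uniform continuity of $k$ gives $I(Q)\ge E\{e(D)K(D)\}-o(1)$. Since $EK=\kappa^*$, a constant $e$ decreasing to $\kappa/\kappa^*$ gives $V(\kappa)\le V_{\rm split}(\kappa)$.

If $K$ and $L$ are linearly independent, some linear combination $h$ of them satisfies $E(hK)>0>E(hL)$. This function is bounded. Take $e=\kappa/\kappa^*+th$ with $t>0$ small. Then $E(eK)>\kappa$, so $I(Q)>\kappa$ for a fine enough partition. The variance is
$$V_{\rm split}(\kappa)+\frac{t\,E(hL)}{(1-\kappa/\kappa^*)^2}+O(t^2)<V_{\rm split}(\kappa).\qquad∎$$
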